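# High-Quantile Regression with Contaminated Covariates and Responses: Polynomial-Time Rates and Matching Statistical Query and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression at quantile level $1-\alpha$ when a fraction $\delta\lesssim\alpha/\log^2(e/\alpha)$ of the data comes from an arbitrary distribution of covariates and responses. The clean covariates are centered, sub-Gaussian and well conditioned, with unknown covariance. The conditional noise density is of order $m_0$ near the target quantile, and at most $s$ of the $p$ slopes are nonzero. In large samples the minimax error is of order $\delta/m_0$.

Let $q=\min(p,s^2)$. For every fixed integer $k\ge1$, we construct a polynomial-time estimator with error of order
$$\{\delta+\alpha^{1/2}\delta^{1-1/(2k)}\}/m_0 .$$
It needs $q^k+\alpha q/\delta^2$ observations, up to logarithmic factors. When $1/\delta$ and these factors are $q^{o(1)}$, neither efficient statistical query algorithms nor low-degree tests can improve this error by more than a constant factor at sample size $q^{k+1-\varepsilon}$.

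In that regime, if $\delta=\alpha^\nu\to0$ with $\nu>1$, the minimax error is attained in polynomial time from $q^{\lceil\nu\rceil+o(1)}$ observations. The exponent cannot be lowered for these two classes of procedures. At a fixed quantile level with $\delta\to0$, no finite exponent suffices for them.

Keywords: contaminated data, high-dimensional regression, high-quantile regression, statistical–computational gap

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) are a standard tool for describing how the tail of a response depends on covariates. Their behavior at levels near the boundary was studied by Chernozhukov (2005), and high-dimensional versions by Belloni and Chernozhukov (2011) and Tang et al. (2024). At level $1-\alpha$, only about $n\alpha$ observations lie above the target hyperplane. A fraction $\delta$ of outliers that is harmless at the median can therefore dominate the error in the tail.

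Our starting point is the manuscript *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*, cited below as SHQR. It analyzes convolution-smoothed estimators when the responses are contaminated and the covariates are clean. With $m_0$ denoting the noise density at the quantile, its contamination terms are $\delta/m_0^2$ in low dimensions and $s^{1/2}\delta/m_0^2$ for $s$-sparse coefficients. Its guarantees for gradient descent also weaken as $\alpha$ decreases, which suggests that tail quantiles are harder to compute.

Those results concern one estimator. We ask how the quantile level and the contamination ratio determine the best attainable error, and the cost of attaining it efficiently. We allow outliers in the covariates too, as happens in the wine example of SHQR, where the outliers are whole records from another population.

Much is known for regression at the center of the distribution. Regression depth attains error of order $\delta$ but is hard to compute (Rousseeuw and Hubert, 1999; Gao, 2020). With known covariance, efficient algorithms attain order $\delta$ in Gaussian models (Diakonikolas et al., 2023), and lose only logarithmic factors for sub-Gaussian designs (Pensia et al., 2025). With unknown covariance, statistical query algorithms need about $p^2$ observations to beat $\delta^{1/2}$ (Diakonikolas et al., 2019; Adil et al., 2026). Certificates for moments of order $2k$ give error $\delta^{1-1/(2k)}$ under independent noise (Bakshi and Prasad, 2021; Liu and Novikov, 2024). Every sub-Gaussian design has such certificates (Diakonikolas et al., 2025). For means, Diakonikolas et al. (2022) show that a sample exponent growing with $k$ is needed in the statistical query model. A different gap, for clean covariates, was found by Diakonikolas et al. (2026). None of these results describes the role of the quantile level.

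We show that, under the assumptions of Section 2, the term $\delta^{1-1/(2k)}$ is multiplied by exactly $\alpha^{1/2}$. It thus falls to the statistical term $\delta$ as soon as
$$k\ \ge\ \frac{\log(1/\delta)}{\log(1/\alpha)} .$$
For statistical query algorithms and low-degree tests, we prove lower bounds that match the error up to a constant. They also match the exponent of the sample size when $1/\delta$ is subpolynomial in $\min(p,s^2)$. In this sense, at a given contamination ratio, optimal robustness becomes computationally cheaper as the quantile moves into the tail.

The new ingredient is a comparison of two samples. At the true quantile hyperplane, the covariates of the clean exceedances have the same law as the covariates of all clean observations. The exceedances can be contaminated at rate $\delta/\alpha$, but the full sample only at rate $\delta$. We use high moments on the full sample to learn the covariance, and use this covariance to screen the exceedances. The lower bound defeats this comparison by placing outliers at two different distances.

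Several tools are borrowed:

- Moment certificates come from Hopkins and Li (2018) and Kothari et al. (2018), and sparse relaxations from Balakrishnan et al. (2017).
- Filtering in many directions and then searching a small subspace is due to Diakonikolas et al. (2018), with a sparse Gaussian version in Diakonikolas et al. (2024).
- The outer iteration follows Prasad et al. (2020) and Jain et al. (2014).
- Hiding a direction by matching moments given the response follows Diakonikolas et al. (2017, 2019).

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The algorithm and all proofs are in the Supplementary Material. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The operator norm is $\|\cdot\|_{op}$, and $\phi$ is the standard normal density. The letters $c$ and $C$ denote small and large positive constants that depend only on the quantities $\gamma,\kappa,k$ introduced below.

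## 2 High-Quantile Regression with Data Contamination

We observe $n$ independent pairs $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$ from the gross error model of Huber (1964),
$$P=(1-\delta)P_0+\delta Q,$$
where $\delta>0$ and $Q$ is arbitrary. Observations from $P_0$ are called clean, and they satisfy
$$y=a_0+\langle\theta_0,\mathbf x\rangle+\epsilon. \tag{1}$$

**Assumption 1.** *Let $0<\alpha\le1/2$, $\gamma>0$, $\kappa\ge1$, $m_0>0$ and $\sigma=\alpha/(\kappa m_0)$. Under $P_0$:*

(a) *$\mathbf E\exp\langle u,\mathbf x\rangle\le\exp(\|u\|_2^2)$ for all $u$, and $\Sigma=\mathbf E\,\mathbf x\mathbf x^\top\succeq\gamma I$.*

(b) *$\epsilon$ has a conditional density $f_0(\cdot\mid\mathbf x)$, and $P_0(\epsilon>0\mid\mathbf x)=\alpha$.*

(c) *$m_0\le f_0(t\mid\mathbf x)\le\kappa m_0$ for $|t|\le\sigma$.*

(d) *$\|\theta_0\|_0\le s$ and $\|\theta_0\|_2\le r$, where $1\le s\le p$.*

Part (a) is the design condition of SHQR with the scale fixed, and it implies $\mathbf E\mathbf x=0$. Part (c) concerns a window whose probability is of order $\alpha$. Its upper bound is stronger than the one in SHQR, but no smoothness is required, and the noise may otherwise depend on $\mathbf x$ in any way. Only the quantile at level $1-\alpha$ has to be linear. In part (d), $s=p$ is the unstructured case, while $s\ll p$ allows $p>n$.

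A *member of the model* is a pair $(P_0,Q)$ with $P_0$ satisfying Assumption 1. Estimators may use $\alpha,\delta,\gamma,\kappa,m_0,s$ and $r$. For the upper bounds we assume
$$\delta\le c\,\alpha/\log^2(e/\alpha). \tag{2}$$
We write
$$q=\min(p,s^2),\qquad L=\log(ep/\delta)+\log(1+rm_0),\qquad \rho_k=\frac{\delta+\alpha^{1/2}\delta^{1-1/(2k)}}{m_0}.$$

## 3 Main Results

### 3.1 The Statistical Benchmark

We first determine the effect of contamination when computation is unrestricted.

**Theorem 3.1.**

(a) *Under Assumption 1 and (2), if $n\ge CL^C\alpha s/\delta^2$, there is an estimator such that $|\hat a-a_0|+\|\hat\theta-\theta_0\|_2\le C\delta/m_0$ with probability at least $0.99$.*

(b) *Let $\gamma\le1/2$, $\kappa\ge4$, $r\ge\sigma$ and $\delta\le\alpha/(2\kappa)$. Two members of the model have the same law $P$ and slopes at distance $2\delta/(\kappa m_0)$. Hence, for every $n$, every estimator has error at least $\delta/(\kappa m_0)$ with probability at least $1/2$ on one of them.*

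This is the tail counterpart of the rate $\delta$ in Gao (2020). It involves a single power of $m_0$ and no factor $s^{1/2}$. The estimator in part (a) searches over exponentially many directions.

### 3.2 Polynomial-Time Estimation in Low and High Dimensions

**Theorem 3.2.** *Suppose that Assumption 1 and (2) hold.*

(a) *Fix an integer $k\ge1$, and let $n\ge CL^C(q^k+\alpha q/\delta^2)$. There is an estimator, computable in time polynomial in $n$ and $p^k$, such that with probability at least $0.99$,*
$$|\hat a-a_0|+\|\hat\theta-\theta_0\|_2\le C\rho_k .$$

(b) *If $\Sigma$ is known and $n\ge CL^C\alpha q/\delta^2$, the bound $C\delta/m_0$ is attained with the same probability in time polynomial in $n$ and $p$.*

The error bounds contain no logarithmic factor. In particular, part (a) gives the minimax rate whenever $\alpha\le\delta^{1/k}$. Part (b) shows that the second term of $\rho_k$ comes from the unknown covariance.

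The following calculation explains the factor $\alpha^{1/2}$. Outliers placed among the exceedances, at distance $Z$ in covariate space, move the gradient of the check loss by $\delta Z$. They move the unnormalized second moment of the exceedances by $\delta Z^2$. The clean value of that moment is $\alpha\Sigma$, and moments of order $2k$ determine $\Sigma$ to accuracy $\delta^{1-1/k}$. The outliers can therefore escape detection only if $\delta Z^2\lesssim\delta+\alpha\delta^{1-1/k}$, that is, if $\delta Z\lesssim m_0\rho_k$.

By comparison, applying the existing moment-based mean estimators to the exceedances alone leads to the term $\alpha(\delta/\alpha)^{1-1/(2k)}$. When $\delta/\alpha\to0$, that term is of larger order than $\delta$ for every fixed $k$.

### 3.3 Lower Bounds and the Sample Exponent

We use two standard restricted models of computation. A *statistical query (SQ) algorithm at sample size $n$* adaptively submits functions $h:\mathbb R^{p+1}\to[0,1]$. For each one, an oracle returns a number within
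$$\max\big[1/n,\ \{Ph(1-Ph)/n\}^{1/2}\big]$$
of $Ph=\int h\,dP$ (Feldman et al., 2017). A *test statistic of degree $D$* is a square-integrable function of the $n$ observations that is a polynomial of degree at most $D$ in the covariates. Its dependence on the responses is unrestricted. See Kunisky et al. (2022) for the low-degree framework.

**Theorem 3.3.** *Let $\gamma\le1/2$, $\kappa\ge4$ and $r\ge\sigma$. Fix $k\ge1$, and suppose that $\alpha\ge C\delta^{1/k}$. Let $D\ge1$ be an integer with*
$$\max(n,\delta^{-2})\le c\,\delta^{2/k}(q/D^2)^{k+1}. \tag{3}$$
*There are $\rho\ge c\rho_k$, a member $P_\emptyset$ of the model with slope zero, and members $P_v$ with slope $\rho v$, indexed by a random unit vector $v$, with the following properties.*

(a) *Every test statistic $F$ of degree $D$ satisfies*
$$|\mathbf E_v\mathbf E_{P_v}F-\mathbf E_{P_\emptyset}F|\le0.1\,(\operatorname{Var}_{P_\emptyset}F)^{1/2}.$$

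(b) *Suppose also that $D\ge C(\delta^{-1/k}+\log n)$. For every SQ algorithm with at most $e^{D/4}$ queries, one of these members and a valid oracle give $\|\hat\theta-\theta_0\|_2\ge\rho/2$ with probability at least $1/3$.*

If $\alpha<C\delta^{1/k}$, then $\rho_k$ is of order $\delta/m_0$, and Theorem 3.1(b) already applies to all procedures. The hard instances use outlying covariates and noise that depends on $\mathbf x$. They do not give a lower bound for clean covariates or independent noise.

Call an SQ algorithm *efficient* if its number of queries is polynomial in $n$ and $p$. Lower bounds on its error are understood as in Theorem 3.3(b).

**Corollary 3.4.** *(Sample Exponent) Fix $\gamma\le1/2$, $\kappa\ge4$ and $0<\varepsilon<1/2$. Let $q\to\infty$ with $r\ge\sigma$ and $\delta\log^2(e/\alpha)/\alpha\to0$. Suppose that $1/\delta$ and $L$ are $q^{o(1)}$. The following hold for large $q$.*

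(a) *Fix $k\ge1$. If $q^{k+\varepsilon}\le n\le q^{k+1-\varepsilon}$, then error $C\rho_k$ is attained in polynomial time, and every efficient SQ algorithm has error at least $c\rho_k$.*

(b) *Let $\delta=\alpha^\nu$ for a fixed $\nu>1$. If $n\ge q^{\lceil\nu\rceil+\varepsilon}$, the minimax rate $\delta/m_0$ is attained in polynomial time. If $n\le q^{\lceil\nu\rceil-\varepsilon}$, every efficient SQ algorithm misses it by a diverging factor, of order at least $\alpha^{-\{\nu/(\lceil\nu\rceil-1)-1\}/2}$.*

(c) *If $\alpha$ is fixed and $n\le q^{O(1)}$, every efficient SQ algorithm misses the minimax rate by a diverging factor.*

For example, $\delta=\alpha^3$ is the boundary of the low-dimensional Gaussian corollary in SHQR. With contaminated covariates, the threshold at this ratio is $n\approx p^3$ without sparsity, and $n\approx s^6$ when $s\le p^{1/2}$.

The noise distribution enters only through the scale $m_0$.

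**Corollary 3.5.** *(Gaussian and Generalized Pareto Cases) Let $f$ be the standard normal density, or the generalized Pareto density with fixed shape $\beta$, shifted so that its $(1-\alpha)$-th quantile is zero. Let $m_0=f(0)/4$, and let $\kappa$ be a large constant, depending only on $\beta$. Then $f$ satisfies Assumption 1(b) and (c), and*
$$\rho_k\asymp\Big(\frac\delta\alpha+\frac{\delta^{1-1/(2k)}}{\alpha^{1/2}}\Big)\times\begin{cases}\{\log(e/\alpha)\}^{-1/2}&\text{in the Gaussian case},\\ \alpha^{-\beta}&\text{in the generalized Pareto case.}\end{cases}$$
*The lower bounds of Theorems 3.1 and 3.3 hold with clean conditional densities of $y$ that equal $f$ outside $[-\sigma,\sigma]$ and are within a factor of two of $f$ inside.*

Thus a heavier tail increases the error but does not change the sample exponent.

## 4 Conclusion

With outliers in both covariates and responses, the quantile level affects accuracy through $m_0$ and computation through the ratio $\log(1/\delta)/\log(1/\alpha)$. The observations below the quantile act as a reference sample for the exceedances. The reference becomes relatively cleaner as the quantile becomes more extreme.

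The computational lower bounds concern SQ algorithms and low-degree tests, not all polynomial-time algorithms. When $\delta$ is a fixed negative power of $q$, they leave open a range of sample sizes that includes $\delta^{2/k}q^{k+1}\ll n\ll q^{k+1}$. We have not optimized the logarithms in (2) or in the sample sizes, and we do not treat adaptation to unknown $m_0$.

## Supplementary Material

### S1 The Algorithm

Let $\ell=\log(e/\alpha)$ and $d=\lceil\log(1/\delta)\rceil$, both at most $L$. The constants $c_1$ and $\zeta,c_2,C_2$ are fixed in Lemmas S1 and S4, and $C_0$ in the proof of Lemma S3. Put $s'=s+\lceil16s\ell^6/c_2^4\rceil$ and $t=3s'$. Define
$$K=\{u:\|u\|_2\le1,\ \|u\|_1\le t^{1/2}\},\qquad \mathcal A_j=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le j,\ \|A\|_1\le jt\},$$
$$\|g\|_*=\max_{u\in K}\langle u,g\rangle,\qquad \|M\|_{\mathcal A}=\max_{A\in\mathcal A_1}|\langle A,M\rangle| .$$
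The set $K$ contains all $t$-sparse unit vectors, $uu^\top\in\mathcal A_1$ for $u\in K$, and $\mathcal A_1\subset\mathcal A_d\subset d\mathcal A_1$. Moreover,
$$\|g\|_*\le\min(\|g\|_2,t^{1/2}\|g\|_\infty),\qquad\|M\|_{\mathcal A}\le\min(\|M\|_{op},t\|M\|_\infty). \tag{4}$$

Let $\eta=m_0\rho_k$. For $\Lambda\in\{\ell^{3/2},1\}$, let $r_\Lambda=C_2(\eta+\Lambda\delta)/m_0$. Since $\eta\le2(\alpha\delta)^{1/2}$, a small enough constant in (2) gives
$$2r_\Lambda\le c_1\sigma\ell^{-1/2}. \tag{5}$$

Each execution of Steps 0–3 uses a fresh batch of $N$ observations.

**Step 0 (covariance).** Find weights $w_i\in[0,1]$ and a tensor $U$ of order $2k$ such that:

- $w_i=0$ if $\|\mathbf x_i\|_\infty>4L^{1/2}$;
- $\sum_i(1-w_i)\le3\delta N$ and $\|U\|_\infty\le t^{-k}$;
- the polynomial $C_0\|u\|_2^{2k}+\langle U,u^{\otimes2k}\rangle-N^{-1}\sum_iw_i\langle u,\mathbf x_i\rangle^{2k}$ is a sum of squares.

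Set $\hat\Sigma=N^{-1}\sum_iw_i\mathbf x_i\mathbf x_i^\top$.

A *round* starts from a vector $\theta$ and a radius $R$, and consists of Steps 1–4.

**Step 1 (calibration).** Let $a$ be the smallest number exceeded by at most $\alpha N$ of the residuals $y_i-\langle\theta,\mathbf x_i\rangle$. Let $E=\{y>a+\langle\theta,\mathbf x\rangle\}$.

**Step 2 (filter).** Start from $w_i=1_E(\mathbf x_i,y_i)$. Form
$$M=N^{-1}\sum_iw_i\mathbf x_i\mathbf x_i^\top-\alpha\hat\Sigma .$$
Let $A$ maximize $\langle A,M\rangle$ over $\mathcal A_d$, and put $S_i=(\mathbf x_i^\top A\mathbf x_i-12d)_+$. If $N^{-1}\sum_iw_iS_i>9(d+1)\delta$, multiply each positive $w_i$ by $1-S_i/\max_{j:w_j>0}S_j$ and repeat with the new weights.

On stopping, set $\tilde g=N^{-1}\sum_iw_i\mathbf x_i$, and find a symmetric matrix $W$ attaining the minimum in
$$\max_{A\in\mathcal A_d}\langle A,M\rangle=\min_W\Big\{dt\|W\|_\infty+\sum_{j\le\min(d,p)}\lambda_j(M-W)_+\Big\}. \tag{6}$$
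Here the eigenvalues are in decreasing order. Identity (6) is the formula for the support function of the intersection of $\{0\preceq A\preceq I,\operatorname{tr}A\le d\}$ with an $\ell_1$ ball. Let $V$ be the span of the leading $\min(d,p)$ eigenvectors of $M-W$.

**Step 3 (correction).** Take a $1/4$-net $\{\nu_j\}$ of the unit ball of $(V,\|\cdot\|_*)$ with at most $C^d$ points. Choose $u_j\in K$ with $\langle u_j,\nu_j\rangle=\|\nu_j\|_*$. By the triangle inequality,
$$\max_j|\langle u_j,\nu\rangle|\ge\|\nu\|_*/4\qquad(\nu\in V). \tag{7}$$
Let $\operatorname{clip}$ denote projection onto $[-\Lambda/\zeta,\Lambda/\zeta]$, and compute
$$\hat h_j=N^{-1}\sum_i\{1_E(\mathbf x_i,y_i)-\alpha\}\operatorname{clip}\langle u_j,\mathbf x_i\rangle .$$
Let $\hat g\in\tilde g+V$ minimize $\max_j|\langle u_j,\hat g\rangle-\hat h_j|$.

**Step 4 (update).** With $\tau=c_2/\Lambda$, put $z=\theta+(\tau R/2)\hat g/\|\hat g\|_*$, or $z=\theta$ if $\hat g=0$. The new $\theta$ keeps the $\min(s',p)$ entries of $z$ of largest magnitude and is zero elsewhere. The new radius is $(1-\tau^2/8)R$.

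The algorithm runs Step 0 and starts from $\theta=0$ and $R=r$. It runs rounds with $\Lambda=\ell^{3/2}$ while $R>2r_\Lambda$, and then with $\Lambda=1$ while $R>2r_1$. It returns the last $\theta$, together with the intercept from one further Step 1.

There are two variants, both with $\eta=\delta$.

- If $\Sigma$ is known, take $\hat\Sigma=\Sigma$.
- For Theorem 3.1(a), omit Steps 0 and 2, and take $V=\mathbb R^p$ and $\tilde g=0$. Let $\{u_j\}$ be the union of $1/2$-nets of the unit spheres on all supports of size $\min(t,p)$. It has at most $(5p)^t$ points. Property (7) holds because $\|\nu\|_*$ is at most twice the Euclidean norm of the $t$ largest entries of $\nu$.

The number $T$ of rounds is deterministic and at most $CL^4$. We take $N=\lfloor n/(3T+2)\rfloor$. An event is called *likely* if its probability, given the earlier batches, is at least $1-1/\{1000(T+1)\}$. We use at most $10(T+1)$ such events. The factor $CL^C$ in the sample size is chosen large enough to make each of them likely.

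Each repetition of the filter sets a weight to zero, so there are at most $N$ repetitions. Apart from the net, all steps are elementary or are convex programs of size polynomial in $n$ and $p^k$, which we treat as solved exactly. A $1/4$-net of the unit ball of any $d$-dimensional norm can be constructed with $C^d$ operations and norm evaluations, up to polynomial factors (Dadush, 2013). This is polynomial in $1/\delta\le n$.

### S2 The Population Gradient

Fix $(a,\theta)$ and the corresponding event $E$. Expectations in this section are under $P_0$. Write
$$b=a-a_0,\qquad\varrho=|b|+\|\theta-\theta_0\|_2,\qquad G=m_0\min(\varrho,\sigma),$$
$$\psi(\mathbf x)=P_0(E\mid\mathbf x)-\alpha,\qquad g=\mathbf E(1_E\mathbf x)=\mathbf E(\psi\mathbf x).$$

**Lemma S1.** *Suppose that $|\mathbf E\psi|\le4\delta$. Then $\langle g,\theta_0-\theta\rangle\ge(cG-4\delta)\varrho$, and*
$$\sup_{\|u\|_2\le1}\mathbf E\{|\psi|(1+\langle u,\mathbf x\rangle^2)\}\le C\Lambda G \tag{8}$$
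*with $\Lambda=\ell^{3/2}$. There is a constant $c_1\le1/8$ such that, if $\|\theta-\theta_0\|_2\le c_1\sigma\ell^{-1/2}$, then (8) holds with $\Lambda=1$ and $|b|\le C(\|\theta-\theta_0\|_2+\delta/m_0)$.*

*Proof.* Let $\Delta=b+\langle\theta-\theta_0,\mathbf x\rangle$. Assumption 1 gives
$$-\psi\Delta\ge m_0|\Delta|\min(|\Delta|,\sigma),\qquad|\psi|\le\kappa m_0|\Delta|+1\{|\Delta|>\sigma\}.$$
Since $\mathbf E\Delta^2\ge c\varrho^2$ and $\mathbf E\Delta^4\le C\varrho^4$, the Paley–Zygmund inequality gives $P_0(|\Delta|\ge c\varrho)\ge c$. The first claim follows from $\langle g,\theta_0-\theta\rangle=-\mathbf E\psi\Delta+b\,\mathbf E\psi$.

Suppose that $\varrho\le\sigma/(8\ell^{1/2})$. Then
$$P_0(|\Delta|>\sigma)^{1/2}\le2\exp\{-\sigma^2/(32\varrho^2)\}\le C\alpha\varrho/\sigma=C\kappa m_0\varrho .$$
Hence, without any condition on $\mathbf E\psi$,
$$(\mathbf E\psi^2)^{1/2}\le Cm_0\varrho . \tag{9}$$
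The Cauchy–Schwarz inequality now gives (8) with $\Lambda=1$.

For larger $\varrho$ we have $G\ge c\alpha\ell^{-1/2}$. Also $\mathbf E|\psi|\le3\alpha$ and $|\psi|\le1$. Splitting at $\langle u,\mathbf x\rangle^2=8\ell$ bounds the left side of (8) by $C\alpha\ell\le C\ell^{3/2}G$.

For the last claim, let $\psi_0$ correspond to $(a_0,\theta)$. By (9), $|\mathbf E\psi_0|\le Cm_0\|\theta-\theta_0\|_2$. The difference $\psi-\psi_0$ has constant sign. Its magnitude is at least $m_0\min(|b|,\sigma/2)$ on the event $|\langle\theta-\theta_0,\mathbf x\rangle|\le\sigma/2$, which has probability at least $1/2$. Therefore
$$m_0\min(|b|,\sigma/2)\le8\delta+Cm_0\|\theta-\theta_0\|_2 .$$
For small $c_1$, and by (2), the right side is below $m_0\sigma/2$. This proves the bound on $|b|$. After decreasing $c_1$ if necessary, it also gives $\varrho\le\sigma/(8\ell^{1/2})$, so (9) applies. ∎

After Step 1, the hypothesis $|\mathbf E\psi|\le4\delta$ is likely. Indeed, the clean residual has a continuous law, so there are thresholds that it exceeds with probabilities $\alpha+4\delta$ and $\alpha-4\delta$. Under $P$, these probabilities are at least $\alpha+3\delta$ and at most $\alpha-3\delta$, respectively. By Bernstein's inequality, $a$ lies between the two thresholds with probability at least $1-2\exp(-cN\delta^2/\alpha)$.

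### S3 Concentration and the Covariance Estimate

**Lemma S2.** *Let $(\xi_i,\mathbf x_i)$ be independent and identically distributed, with $|\xi_i|\le1$, $\xi_i=0$ for outliers, and $\mathbf P(\xi_i\ne0)\le\mu$, where $\mu\ge\delta$. Then*
$$\mathbf E\Big\|\frac1N\sum_i\xi_i\mathbf x_i-\mathbf E\xi\mathbf x\Big\|_*+\mathbf E\Big\|\frac1N\sum_i\xi_i\mathbf x_i\mathbf x_i^\top-\mathbf E\xi\mathbf x\mathbf x^\top\Big\|_{\mathcal A}\le CL^8\Big\{\Big(\frac{\mu q}N\Big)^{1/2}+\frac qN\Big\}.$$

*Proof.* For unit vectors $u,u'$, let $X$ be $\langle u,\mathbf x\rangle$ or $\langle u,\mathbf x\rangle\langle u',\mathbf x\rangle$. Splitting at $|X|=8d$ gives, for $j\ge2$,
$$\mathbf E|\xi X|^j\le\mu(8d)^j+\delta C^jj!\le\mu(Cd)^jj!.$$
By Bernstein's maximal inequality, the expected maximum deviation of $J$ such averages is at most
$$Cd\big[\{\mu\log(2J)/N\}^{1/2}+\log(2J)/N\big].$$
If $q=p$, apply this to a $1/4$-net of the sphere, with $J\le9^p$. If $q=s^2$, apply it to coordinate vectors, with $J\le p^2$. The claim follows from (4) and $t\le CsL^6$. ∎

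**Lemma S3.** *Under the conditions of Theorem 3.2(a), on the intersection of three likely events, Step 0 is feasible and every solution satisfies*
$$\|\hat\Sigma-\Sigma\|_{\mathcal A}\le C(\delta^{1-1/k}+\delta/\alpha).$$

*Proof.* We use Theorem 1.6 of Diakonikolas et al. (2025). For a centered sub-Gaussian vector as in Assumption 1(a), it states that $(Ck)^k\|u\|_2^{2k}-\mathbf E_{P_0}\langle u,\mathbf x\rangle^{2k}$ is a sum of squares, with $C$ universal.

Let $w_i^*$ indicate that observation $i$ is clean and $\|\mathbf x_i\|_\infty\le4L^{1/2}$. A clean observation violates this bound with probability at most $\delta^2$. Hence $\sum_i(1-w_i^*)\le3\delta N$ is likely. Put
$$B=\mathbf E_{P_0}\mathbf x^{\otimes k}(\mathbf x^{\otimes k})^\top,\qquad\hat B=N^{-1}\sum_iw_i^*\mathbf x_i^{\otimes k}(\mathbf x_i^{\otimes k})^\top,$$
so that $\mathbf E\hat B\preceq B$.

If $q=s^2$, take $U=\hat B-\mathbf E\hat B$. Its entries are averages of variables bounded by $CL^k$. Hoeffding's inequality makes $\|U\|_\infty\le t^{-k}$ likely.

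If $q=p$, take $U=0$, and conjugate the summands of $N\hat B$ by $(B+I)^{-1/2}$. They are then positive semidefinite, with norm at most $(16pL)^k$ and mean at most $I$. The matrix Chernoff inequality (Tropp, 2012) gives $\hat B\preceq6(B+I)$, except with probability $p^k2^{-6N/(16pL)^k}$.

In both cases $\hat B-U\preceq6(B+I)$. A positive semidefinite quadratic form in $u^{\otimes k}$ is a sum of squares. Thus $w^*$ is feasible with $C_0=6(Ck)^k+6$.

Now let $(w,U)$ be any feasible pair and let $A\in\mathcal A_1$. Average the nonnegative polynomial of Step 0 over $u\sim N(0,A)$. Isserlis' formula gives
$$\mathbf E\langle u,\mathbf x_i\rangle^{2k}=(2k-1)!!\,(\mathbf x_i^\top A\mathbf x_i)^k,\quad\mathbf E\|u\|_2^{2k}\le(2k-1)!!,\quad\|\mathbf Eu^{\otimes2k}\|_1\le(2k-1)!!\,t^k .$$
Therefore $N^{-1}\sum_iw_i(\mathbf x_i^\top A\mathbf x_i)^k\le C_0+1$, and the same holds for $w^*$. By Hölder's inequality,
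$$N^{-1}\sum_i|w_i-w_i^*|\,\mathbf x_i^\top A\mathbf x_i\le(6\delta)^{1-1/k}(2C_0+2)^{1/k}.$$
Finally, $\|\mathbf Ew^*\mathbf x\mathbf x^\top-\Sigma\|_{op}\le C\delta$. By Lemma S2 with $\mu=1$ and Markov's inequality, it is likely that $N^{-1}\sum_iw_i^*\mathbf x_i\mathbf x_i^\top$ is within $\delta/\alpha$ of its mean in $\|\cdot\|_{\mathcal A}$. ∎

### S4 The Estimated Gradient

**Lemma S4.** *There are constants $\zeta$, $c_2\le1/2$ and $C_2$ with the following property. Suppose that $\theta$ is $s'$-sparse and $\|\theta-\theta_0\|_2\ge r_\Lambda$. If $\Lambda=1$, suppose also that $\|\theta-\theta_0\|_2\le c_1\sigma\ell^{-1/2}$. If Step 0 is used, suppose that the conclusion of Lemma S3 holds. Then, on the intersection of at most six likely events, $\hat g\neq0$ and*
$$\langle\hat g,\theta_0-\theta\rangle\ge(c_2/\Lambda)\,\|\hat g\|_*\,\|\theta-\theta_0\|_2 .$$

*Proof.* Condition on a successful Step 1, so that Lemma S1 applies. We may assume $\delta\le\alpha/4$.

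*Clean scores.* In the batch of Step 2, let $\xi_i$ indicate a clean observation in $E$, so that $\mathbf P(\xi_i=1)\le2\alpha$. It is likely that there are at most $2\delta N$ outliers. By Markov's inequality, it is also likely that both deviations in Lemma S2 are at most $\delta$.

For $A\in\mathcal A_d$, a clean $\mathbf x$ and an independent $u\sim N(0,A)$,
$$\mathbf E e^{\mathbf x^\top A\mathbf x/8}=\mathbf Ee^{\langle u,\mathbf x\rangle/2}\le\mathbf Ee^{\|u\|_2^2/4}\le e^{d/2}.$$
Hence $\mathbf E(\mathbf x^\top A\mathbf x-12d)_+\le8e^{-d}\le8\delta$. Consider the averages $N^{-1}\sum_i\xi_i(\mathbf x_i^\top A\mathbf x_i-12d)_+$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), their expected largest deviation over $A\in\mathcal A_d$ is at most
$$4d\,\mathbf E\Big\|N^{-1}\sum_i\varsigma_i\xi_i\mathbf x_i\mathbf x_i^\top\Big\|_{\mathcal A},$$
where the $\varsigma_i$ are independent random signs. By Lemma S2 and Markov's inequality, it is likely that
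$$\sup_{A\in\mathcal A_d}N^{-1}\sum_i\xi_i(\mathbf x_i^\top A\mathbf x_i-12d)_+\le9\delta . \tag{10}$$

*Clean weight removed.* By (10), each repetition of the filter removes at least $d$ times as much outlier weight as clean weight. The total clean weight removed is therefore at most $2\delta N/d$. Using (10) again, for $A\in\mathcal A_1$,
$$N^{-1}\sum_i\xi_i(1-w_i)\,\mathbf x_i^\top A\mathbf x_i\le24\delta+9\delta=33\delta. \tag{11}$$
The Cauchy–Schwarz inequality then gives $\|N^{-1}\sum_i\xi_i(1-w_i)\mathbf x_i\|_*\le9\delta$. Since $\mathbf E\xi\mathbf x=(1-\delta)g$ and $\|g\|_2\le C$, the clean part of $\tilde g$ is within $C\delta$ of $g$ in $\|\cdot\|_*$.

*Remaining outliers.* At termination write $M=M_{out}+M_{in}$, where $M_{out}\succeq0$ is the contribution of the outliers. Note that $\mathbf E\xi\mathbf x\mathbf x^\top=(1-\delta)(\alpha\Sigma+\mathbf E_{P_0}\psi\mathbf x\mathbf x^\top)$. By (8), (11) and Lemma S3,
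$$\|M_{in}\|_{\mathcal A}\le C(\delta+\Lambda G)+\alpha\|\hat\Sigma-\Sigma\|_{\mathcal A}\le C(\eta^2/\delta+\Lambda G).$$
The covariance error is multiplied by $\alpha$ here, which produces the factor $\alpha^{1/2}$ in the final rate.

For the last maximizer $A$, the stopping rule gives $\langle A,M_{out}\rangle\le24d\delta+9(d+1)\delta\le42d\delta$. So the common value in (6) is at most $d(42\delta+\|M_{in}\|_{\mathcal A})$. For a nonzero $u\in K\cap V^\perp$, which exists only if $p>d$, we obtain
$$u^\top Mu\le t\|W\|_\infty+\lambda_{d+1}(M-W)_+\le42\delta+\|M_{in}\|_{\mathcal A}.$$
Hence $u^\top M_{out}u\le C(\eta^2/\delta+\Lambda G)$. The outliers contribute at most $(2\delta\,u^\top M_{out}u)^{1/2}$ to $|\langle u,\tilde g\rangle|$. Since $K$ is the dual unit ball of $\|\cdot\|_*$, duality gives
$$e_1:=\min_{\nu\in V}\|\tilde g+\nu-g\|_*=\max_{u\in K\cap V^\perp}\langle u,\tilde g-g\rangle\le C\{\eta+(\delta\Lambda G)^{1/2}\}.$$
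In the variant with $V=\mathbb R^p$, we have $e_1=0$ and the preceding arguments are not needed.

*Correction.* By (8), clipping changes $\mathbf E_{P_0}\psi\langle u_j,\mathbf x\rangle$ by at most $(\zeta/\Lambda)\mathbf E_{P_0}|\psi|\langle u_j,\mathbf x\rangle^2\le C\zeta G$. Contamination changes the mean of $\hat h_j$ by at most $2\delta\Lambda/\zeta$. The summands of $\hat h_j$ are bounded by $\Lambda/\zeta$, and their variance is at most $C\alpha(\Lambda/\zeta)^2$. The $u_j$ are independent of this batch. Bernstein's inequality and a union bound make it likely that
$$e_2:=\max_j|\hat h_j-\langle u_j,g\rangle|\le C\zeta G+3\delta\Lambda/\zeta .$$

Let $g'\in\tilde g+V$ attain $e_1$. Its objective value in Step 3 is at most $e_1+e_2$, and so is that of $\hat g$. By (7), $\|\hat g-g'\|_*\le8(e_1+e_2)$. Using $(\delta\Lambda G)^{1/2}\le\zeta G+\delta\Lambda/\zeta$, we conclude that
$$\|\hat g-g\|_*\le C(\zeta G+\eta+\delta\Lambda/\zeta). \tag{12}$$

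By (5), $G\ge m_0r_\Lambda=C_2(\eta+\Lambda\delta)$. Choose $\zeta$ small and then $C_2$ large. Since $\theta-\theta_0$ is $t$-sparse, Lemma S1 and (12) give
$$\langle\hat g,\theta_0-\theta\rangle\ge cG\|\theta-\theta_0\|_2,\qquad\|\hat g\|_*\le C\Lambda G .$$
None of these constants depends on $t$, and the lemma follows. ∎

### S5 Proofs of Theorems 3.1(a) and 3.2

We show that, on the likely events, $\|\theta-\theta_0\|_2\le R$ throughout. This holds initially. When $\Lambda=1$, it implies the additional hypothesis of Lemma S4, by (5).

Consider one round, and let $x=\|\theta-\theta_0\|_2$. Let $J$ be the union of the supports of $\theta$ and $\theta_0$ with the set of coordinates kept in Step 4. Then $|J|\le t$, so $\|\hat g_J\|_2\le\|\hat g\|_*$.

If $R/2\le x\le R$, then $x\ge r_\Lambda$, and Lemma S4 gives
$$\|z_J-\theta_0\|_2^2\le x^2-\tau^2Rx+\tau^2R^2/4\le(1-3\tau^2/4)R^2 .$$
If $x<R/2$, then $\|z_J-\theta_0\|_2\le3R/4$. In both cases $\|z_J-\theta_0\|_2\le(1-3\tau^2/8)R$.

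If $s'\ge p$, thresholding has no effect. Otherwise it discards at most $s$ entries of $z$ on the support of $\theta_0$, and keeps at least $s'-s$ entries outside that support that are no smaller. The discarded entries on the support thus have norm at most
$$\{s/(s'-s)\}^{1/2}\|z_J-\theta_0\|_2\le(\tau^2/4)\|z_J-\theta_0\|_2 .$$
The new error is at most $(1+\tau^2/4)(1-3\tau^2/8)R\le(1-\tau^2/8)R$, which completes the induction.

At the end, $\|\hat\theta-\theta_0\|_2\le2r_1\le C\eta/m_0$. The final calibration and Lemma S1 give the same bound for the intercept. The total failure probability is at most $0.01$. The variant for Theorem 3.1(a) uses only Steps 1, 3 and 4, for which $N\ge CL^C\alpha s/\delta^2$ suffices. ∎

### S6 Proofs of Theorems 3.1(b) and 3.3

*A family of conditional densities.* Take any density $f$ with
$$\int_0^\infty f=\alpha,\qquad2m_0\le f\le\kappa m_0/2\ \text{ on }[-2\sigma,2\sigma]. \tag{13}$$
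Such densities exist when $\kappa\ge4$. Let $\varphi_+$ be a density on $[\sigma/2,\sigma]$ bounded by $4/\sigma$, and let $\varphi_-(y)=\varphi_+(-y)$. Then $\varphi_\pm\le(2\kappa/\alpha)f$. For $|b|\le\sigma/(2\kappa)$, put
$$A(b)=\int_0^bf,\qquad f_{[b]}=f+A(b)(\varphi_+-\varphi_-).$$
We have $|A(b)|\le\kappa m_0|b|/2$, so the perturbation is at most $m_0$ in magnitude. Also $\int_b^\infty f_{[b]}=\alpha$. Hence the conditional density $f_{[\langle\theta_0,\mathbf x\rangle]}$ for $y$ satisfies Assumption 1(b) and (c) with $a_0=0$, provided that $|\langle\theta_0,\mathbf x\rangle|\le\sigma/(2\kappa)$.

*Proof of Theorem 3.1(b).* Let $\mathbf x$ be uniform on $\{-1,1\}^p$. Let $\theta_0$ have first coordinate $\pm\delta/(\kappa m_0)$ and all others zero. The two clean laws are within total variation distance $\delta$. Their pointwise maximum, multiplied by $1-\delta$, therefore has mass at most one. Any probability measure dominating it is a contaminated version of both laws. This is the two-point argument of Chen et al. (2018). ∎

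*Proof of Theorem 3.3.* Let $h_j$ be the orthonormal Hermite polynomials, which satisfy $|h_j(z)|\le(1+|z|)^j$. We need one fact about moments.

**(M)** For $R\ge1$ and numbers $\mu_0,\dots,\mu_{2k+1}$, there is a function $W$ supported on $[-R,R]$ with $\int h_jW=\mu_j$ for these $j$, and $\sup|W|\le CR^{-1}\max_j|\mu_j|R^{-j}$.

To see this, note that the prescribed power moment of order $j$ is at most $CR^j\max_i|\mu_i|R^{-i}$ in magnitude. Take $W(z)=R^{-1}w(z/R)$ on $[-R,R]$, with $w$ a polynomial of degree at most $2k+1$, and invert the Gram matrix of the monomials on $[-1,1]$.

*The outer scale.* For small constants $c_3,c_4$, set
$$R=c_3\delta^{-1/(2k)},\qquad Z=c_4\alpha^{1/2}R,\qquad\rho=\delta Z/m_0 .$$
Since $\alpha\ge C\delta^{1/k}$, we have $R\ge Z\ge1$ and $\rho\ge c\rho_k$. Let $O=\{\delta/(4R)\}1_{[-R,R]}$, which has mass $\delta/2$. Its odd Hermite moments vanish, and its even ones up to order $2k$ are at most $C\delta R^{2k}=Cc_3^{2k}$ in magnitude.

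Take a large constant $T_0$ and a small $c_3$. By (M), we can add to $\phi1_{[-T_0,T_0]}$ a uniformly small even function on $[-1,1]$ so as to obtain a probability density $\pi\le2\phi$ with
$$\int h_j\{(1-\delta)\pi+O\}=0\qquad(1\le j\le2k+1). \tag{14}$$
The case $j=2$ shows that $\pi$ has variance at least $1/2$. Since $\pi$ is even,
$$\int e^{\lambda z}\pi=1+\int(\cosh\lambda z-1)\pi\le2e^{\lambda^2/2}-1\le e^{\lambda^2}.$$
Also $\rho/\sigma\le\kappa(\delta/\alpha)^{1/2}$, so we may assume $\rho T_0\le\sigma/(2\kappa)$.

*The inner scale.* Let
$$a(z)=(1-\delta)\pi(z)A(\rho z),\qquad z_0=(4/\delta)\int za(z)\,dz,$$
so that $|z_0|\le CZ$. Let $U_\pm$ be the uniform density on $[\mp z_0-1,\mp z_0+1]$, and put $B_\pm=\pm a+(\delta/4)U_\pm$. Then $\int h_1B_\pm=0$, and $|\int h_jB_\pm|\le\delta(CZ)^j$ for all $j\ge2$.

For $2\le j\le2k+1$, the last bound is at most $Cc_4^2\alpha\delta R^j$. By (M), for small $c_4$ there are functions $W_\pm$ on $[-R,R]$ with
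$$\int W_\pm=0,\qquad|W_\pm|\le\frac{\alpha\delta}{8\kappa R},\qquad\int h_j(B_\pm+W_\pm)=0\quad(1\le j\le2k+1). \tag{15}$$

*The hard instances.* Define
$$H(z,y)=\{(1-\delta)\pi+O\}(z)f(y)+\sum_\pm(B_\pm+W_\pm)(z)\varphi_\pm(y).$$
Then
$$H(z,y)-(1-\delta)\pi(z)f_{[\rho z]}(y)=O(z)f(y)+\sum_\pm\{(\delta/4)U_\pm+W_\pm\}(z)\varphi_\pm(y).$$
The right side has mass $\delta$. It is nonnegative by (15), because the $\varphi_\pm$ have disjoint supports and are at most $(2\kappa/\alpha)f$.

For an $s$-sparse unit vector $v$, define $P_v$ as follows. The pair $(\langle v,\mathbf x\rangle,y)$ has density $H$, and the component of $\mathbf x$ orthogonal to $v$ is an independent standard normal vector. By the preceding displays, $P_v$ is a member of the model with slope $\rho v$.

Choose $|\bar b|\le\rho T_0$ with $A(\bar b)=\int\pi(z)A(\rho z)\,dz$. The marginal density of $y$ is
$$H_Y=(1-\delta)f_{[\bar b]}+\delta(f/2+\varphi_+/4+\varphi_-/4)\ge f/4 .$$
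Hence $P_\emptyset=N(0,I)\otimes H_Y$ is a member with slope zero and intercept $\bar b$.

*Correlations.* Let $\mathcal L_v=dP_v/dP_\emptyset$. Since $H\le Cf$, and $H$ vanishes for $|z|>CR$, we have $\mathcal L_v\le\exp(CR^2)$. Expand
$$\mathcal L_v=1+\sum_{j\ge1}\chi_j(y)h_j(\langle v,\mathbf x\rangle),\qquad\chi_j(y)=H_Y(y)^{-1}\int h_j(z)H(z,y)\,dz .$$
By (14) and (15), $\chi_j=0$ for $j\le2k+1$. For larger $j$, using $\delta R^j\ge c_3^{2k}$, we have
$$\Big|\int h_j\{(1-\delta)\pi+O\}\Big|\le\delta(CR)^j,\qquad\Big|\int h_j(B_\pm+W_\pm)\Big|\le\alpha\delta(CR)^j .$$
Thus $|\chi_j(y)|\le\delta(CR)^j$. Hermite orthogonality gives
$$\mathbf E_{P_\emptyset}\mathcal L_v\mathcal L_{v'}=1+\Gamma(\langle v,v'\rangle),\qquad\Gamma(\omega)=\sum_{j\ge2k+2}(\mathbf E_{P_\emptyset}\chi_j^2)\,\omega^j .$$

To draw $v$, take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block, independently, give one uniformly chosen coordinate the value $\pm s^{-1/2}$ with a random sign. For independent copies, $\langle v,v'\rangle$ is a sum of independent centered terms bounded by $1/s$, with total variance at most $2/p$. By Bernstein's inequality, $\omega=CD/q^{1/2}$ satisfies
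$$\mathbf P(|\langle v,v'\rangle|>\omega)\le2e^{-D},\qquad\mathbf E|\langle v,v'\rangle|^j\le\omega^j\quad(j\le D).$$
The bound on $\delta^{-2}$ in (3) gives $(CR)^2\omega\le1/2$. The bound on $n$ then gives
$$\Gamma(\omega)\le2\delta^2\{(CR)^2\omega\}^{2k+2}\le C\delta^{-2/k}(D^2/q)^{k+1}\le1/(200n). \tag{16}$$

*Part (a).* Project the likelihood ratio of the $n$ observations, averaged over $v$, onto the statistics of degree $D$. The squared norm of the projection is $\sum_{j\le D}\beta_j\mathbf E\langle v,v'\rangle^j$, where $\beta_j\ge0$ is the $j$-th coefficient of the power series $(1+\Gamma)^n$. By (16), this sum is at most $\{1+\Gamma(\omega)\}^n\le e^{1/200}$. The Cauchy–Schwarz inequality proves the claim, since $(e^{1/200}-1)^{1/2}<0.1$.

*Part (b).* We follow the correlation argument of Feldman et al. (2017). Fix a query $h$, and let $\Delta_v=P_vh-P_\emptyset h$. If $P_\emptyset h$ is not a valid answer under $P_v$, then
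$$0<\operatorname{Var}_{P_\emptyset}h\le P_vh(1-P_vh)+|\Delta_v|\le2n\Delta_v^2 .$$
Let $\mathcal B$ be the set of such $v$ with a given sign of $\Delta_v$, and suppose that it is nonempty. Averaging over $\mathcal B$ and applying the Cauchy–Schwarz inequality gives
$$\frac1{2n}\le\mathbf E\{\Gamma(\langle v,v'\rangle)\mid v,v'\in\mathcal B\}\le\Gamma(\omega)+\frac{2\exp(CR^2-D)}{\mathbf P(v\in\mathcal B)^2}.$$
By (16) and the condition on $D$, it follows that $\mathbf P(v\in\mathcal B)\le e^{-3D/8}$.

Let the oracle answer $P_\emptyset h$ whenever this is valid, and fix the internal randomness of the algorithm. With probability at least $1-2e^{-D/8}\ge0.9$ over $v$, the output under $P_v$ equals the output under $P_\emptyset$. One output cannot be at distance less than $\rho/2$ from both $0$ and $\rho v$. Hence the failure probability under $P_\emptyset$ and the average failure probability under $P_v$ sum to at least $0.9$. ∎

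### S7 Proofs of the Corollaries

*Corollary 3.4.* For fixed $k$, the sample size required in Theorem 3.2(a) is $q^{k+o(1)}$. If $n\le q^{k+1-\varepsilon}$, then $D=\lceil q^{\varepsilon/(4k+4)}\rceil$ satisfies both conditions on $D$ in Theorem 3.3. Moreover, $e^{D/4}$ exceeds every fixed polynomial in $n$ and $p$. Part (a) follows from Theorem 3.3 when $\alpha\ge C\delta^{1/k}$, and from Theorem 3.1(b) otherwise.

For the other parts, use
$$\rho_k/(\delta/m_0)=1+\alpha^{1/2}\delta^{-1/(2k)}.$$
In part (b), take $k=\lceil\nu\rceil$ for the upper bound and $k=\lceil\nu\rceil-1$ for the lower bound. In part (c), the ratio diverges for every fixed $k$. ∎

*Corollary 3.5.* In the Gaussian case $f(t)=\phi(t+c_\alpha)$, where $c_\alpha$ is the normal $(1-\alpha)$-th quantile. Mills' ratio gives $f(0)\asymp\alpha(1+c_\alpha)\asymp\alpha\ell^{1/2}$. In the generalized Pareto case $f(0)=\alpha^{1+\beta}$, and $f(t)/f(0)=(1+\beta\alpha^\beta t)^{-1/\beta-1}$ on the support, read as $e^{-t}$ when $\beta=0$.

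In both cases, since $\alpha\le1/2$, we have $1/2\le f(t)/f(0)\le2$ for $|t|\le c'\alpha/f(0)$, where $c'>0$ depends only on $\beta$. So (13) holds for $\kappa\ge\max(16,8/c')$, and this $f$ can be used in Section S6. Substituting $m_0=f(0)/4$ gives the stated rates. ∎

## References

Adil, D., Błasiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

Bakshi, A. and Prasad, A. (2021). Robust linear regression: optimal rates in polynomial time. *STOC*.

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, **39**, 82–130.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, **46**, 1932–1960.

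Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, **33**, 806–839.

Dadush, D. (2013). A deterministic polynomial space construction for ε-nets under any norm. arXiv preprint.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*.

Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022). Robust sparse mean estimation via sum of squares. *COLT*.

Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *NeurIPS*.

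Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2024). Robust sparse estimation for Gaussians with optimal error under Huber contamination. *ICML*.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*; arXiv:2410.21194.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, **64**, Article 8.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*, **26**, 1139–1170.

Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

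Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Pensia, A., Jog, V. and Loh, P.-L. (2025). Robust regression with covariate filtering: heavy tails and adversarial contamination. *Journal of the American Statistical Association*, **120**.

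Prasad, A., Suggala, A. S., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society Series B*, **82**, 601–627.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, **94**, 388–402.

SHQR (n.d.). Smoothed high-quantile regression in low and high dimensions under data contamination. Manuscript.

Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.
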